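# The Exact Convergence Exponent of General Normalized Momentum Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hübler, Yang, Li and He introduced General Normalized Momentum Methods. At step $t$, such a method draws one stochastic gradient and moves a distance of exactly $\eta t^{-\alpha}$ against a conic combination of the gradients seen so far. We determine how fast this class can converge on non-convex $(L_0,L_1)$-smooth problems of unrestricted dimension. For every $\alpha\in(0,1)$ and noise with a bounded $p$-th moment, $p\in(1,2]$, we give the optimal rate in $T$ for the expected average gradient norm, up to logarithms. One randomized, parameter-agnostic rule attains it in all cases. The rate $T^{-(p-1)/(3p-2)}$ of the best unrestricted methods is attainable, up to logarithms, if and only if $\frac1p\le\alpha\le\frac{2p-1}{3p-2}$. The same criterion holds for the best iterate. Under bounded variance every $\alpha\in[\frac12,\frac34]$ therefore works, whereas standard momentum requires $\alpha=\frac34$. No single $\alpha\in(0,1)$ works for all $p$.

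## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d}F(x),$$
where $F$ is non-convex and is accessed through unbiased stochastic gradients. Normalized methods split each update in two: a schedule fixes its length, and a momentum rule selects its direction.

Hübler et al. (2024) showed that this split gives parameter-agnostic guarantees under $(L_0,L_1)$-smoothness. With step lengths proportional to $t^{-3/4}$, Normalized SGD with Momentum (NSGD-M) has average gradient norm $\widetilde O(T^{-1/4})$. They also proved lower bounds for *General Normalized Momentum Methods*, which use step lengths $\eta t^{-\alpha}$ and any direction in the cone of past gradients. In terms of $T$, these bounds exclude rates faster than $T^{-(1-\alpha)}$.

The two results meet only at $\alpha=3/4$, and that paper observes that NSGD-M needs this exponent. The resulting schedule is slow on noiseless problems, where $T^{-1/2}$ is possible. It is not clear whether the restriction comes from normalization or from the particular momentum rule. This leads to our first question.

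> *For a given step-length schedule, what is the best rate that any momentum rule can achieve?*

The question is sharper under heavy-tailed noise, because the tuned schedule of NSGD-M then depends on the tail index $p$, which is rarely known.

> *Can one schedule, paired with a good enough momentum rule, be optimal for every tail index?*

### 1.1 Our Contributions

Write $q=p/(p-1)$. Unrestricted first-order methods have optimal exponent $\frac1{q+2}=\frac{p-1}{3p-2}$.

a) For General Normalized Momentum Methods with noisy gradients, the optimal dimension-free rate for the expected average gradient norm is $T^{-r(\alpha,p)}$ up to logarithms, where
$$r(\alpha,p)=\min\Big\{1-\alpha,\ \frac{\min\{1,\ 2\alpha,\ \alpha+1/q\}}{q+2}\Big\}.\tag{1}$$
There are four regimes.

| Range of $\alpha$ | $r(\alpha,p)$ | Obstruction |
|---|---|---|
| $(0,\frac1q]$ | $\frac{2\alpha}{q+2}$ | ascent hidden between iterates |
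| $[\frac1q,\frac1p]$ | $\frac{\alpha+1/q}{q+2}$ | ascent hidden by noise |
| $[\frac1p,\frac{q+1}{q+2}]$ | $\frac1{q+2}$ | the limit for all methods |
| $[\frac{q+1}{q+2},1)$ | $1-\alpha$ | too little distance travelled |

b) The upper bound is attained by one randomized rule that knows neither the horizon nor any problem parameter, including $p$. With $\alpha=1/2$ it achieves $\widetilde O(T^{-1/4})$ under bounded variance and $\widetilde O(T^{-1/2})$ without noise.

c) Outside the third regime, even the best iterate is polynomially suboptimal. Hence the schedule $t^{-3/4}$ supports the optimal exponent exactly when $p\ge4/3$, and no $\alpha\in(0,1)$ supports it for all $p$.

d) Rules that keep their direction while the oracle returns zero, such as NSGD-M with any positive momentum coefficients, cannot beat the exponent $\min\{1-\alpha,\frac{\alpha}{q+1}\}$ for the average gradient norm.

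These results concern the dependence on $T$. We do not track the other parameters, and we do not remove the exponential dependence on $L_1$ that Hübler et al. (2024) proved for this class.

### 1.2 Related Work

**Normalized Methods.** Cutkosky and Mehta (2020) proved the $T^{-1/4}$ rate of NSGD-M. Under heavy tails, Hübler et al. (2025) and Liu and Zhou (2025) obtain $T^{-(p-1)/(3p-2)}$ with tuning and $T^{-(p-1)/(2p)}$ without knowing $p$. The former also show that the slower rate is tight for minibatch normalized SGD with polynomial step and batch sizes. With step lengths $\eta t^{-3/4}$, our rule achieves the faster rate for every $p>4/3$.

**Adaptation to the Tail Index.** Methods that are free to adjust their steps or batches can adapt to unknown $p$; see arXiv:2612.51181 and arXiv:2612.48054. We ask what remains possible when every step length is prescribed. A threshold at $p=4/3$ also appears in Liu (2026), in guarantees for the convergence of untuned SGD.

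**Lower Bound Theory.** Our chain construction follows Carmon et al. (2020), Arjevani et al. (2023) and Zhang et al. (2020). Liang and Luo (2026) give the tuned complexity under $(L_0,L_1)$-smoothness. Forcing an initial ascent is the idea behind the lower bounds of Yang et al. (2023) and Hübler et al. (2024). Hübler et al. (2025) use functions fitted to the step lengths and oracles that usually point the wrong way. Our new step is to turn a forced ascent into a longer chain without increasing the initial gap.

**Online Learning.** Selecting update directions by online learning follows Cutkosky et al. (2023). We aggregate proposals with the regret matching rule of Hart and Mas-Colell (2000).

## 2 Preliminaries

**Notation.** Norms are Euclidean, and $\operatorname{clip}_\tau(x)=\tau x/\max\{\tau,\|x\|\}$. We fix $\eta,\Delta,L_0>0$, $L_1,\sigma\ge0$, $\alpha\in(0,1)$ and $p\in(1,2]$. Positive constants $c,C$, the relation $\asymp$, and the word "large" may depend on these parameters. They never depend on $T$, $d$ or the instance.

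**Assumption 1 (Initial Gap).** The starting point is $x_1=0$, and $F(0)-F^*\le\Delta$, where $F^*=\inf F$.

**Assumption 2 (Bounded Moment).** The oracle satisfies $\mathbb E\nabla f(x,\xi)=\nabla F(x)$ and $\mathbb E\|\nabla f(x,\xi)-\nabla F(x)\|^p\le\sigma^p$ for all $x$.

**Assumption 3 (Relaxed Smoothness).** $F$ is differentiable, and whenever $L_1\|x-y\|\le1$,
$$\|\nabla F(x)-\nabla F(y)\|\le(L_0+L_1\|\nabla F(x)\|)\|x-y\|.$$

The definition in Hübler et al. (2024) implies Assumption 3 with both constants doubled, and all our hard functions are $L_0$-smooth. Our results therefore hold under either definition. An *instance* is a function and an oracle satisfying Assumptions 1–3.

**Definition 1 (Hübler et al., 2024, Algorithm 3).** Let $\eta_t=\eta t^{-\alpha}$. A *General Normalized Momentum Method* draws $g_t=\nabla f(x_t,\xi_t)$ with a fresh sample $\xi_t$. It chooses a unit vector $u_t\in\operatorname{cone}(g_1,\dots,g_t)$ and sets $x_{t+1}=x_t-\eta_tu_t$. We allow the choice to be randomized, and put $u_t=0$ while $g_1=\dots=g_t=0$. The class is denoted by $\mathcal A_\alpha$.

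Once it has seen a nonzero gradient, such a method can neither pause nor shorten a step. Our lower bounds use this restriction and the cone condition.

**Problem Setup.** Write $h_t=\nabla F(x_t)$. Our main criterion is the one in the upper bound of Hübler et al. (2024),
$$\mathcal E_T=\frac1T\sum_{t=1}^T\mathbb E\|h_t\|.$$
We also consider the best iterate, measured by $\mathbb E\min_{t\le T}\|h_t\|$.

## 3 Parameter-Agnostic Upper Bounds

A method whose schedule is too long must spend its surplus steps without losing ground. Our rule does this by *replay*: it repeats an old gradient, sampled in proportion to its weighted norm. The remaining steps follow proposals from a small family of experts.

### 3.1 Stochastic Setting

Time is divided into epochs $I_M=\{M,\dots,2M-1\}$ for $M=1,2,4,\dots$. Epoch $I_M$ has one expert for each triple $(b,J,\lambda)$ of integer powers of two with $b,J\in[1,M]$ and $\lambda\in[1/M,M]$. Their number is $K_M=O(\log^3(2M))$.

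Each expert watches the common gradient stream and works in consecutive *rounds*, starting at time $M$. A round has two parts.

1. For $b$ steps the expert proposes $0$ and records the mean $\bar g$ of the $b$ gradients drawn.
2. It sets $X=\operatorname{clip}_{\lambda J}(\bar g)$ and splits $bX/\lambda$ into $\lceil b\|X\|/\lambda\rceil$ equal parts. It proposes one part at each following step.

A round lasts at most $R=2bJ$ steps. It is started only if at least $R$ steps of the epoch remain. Otherwise the expert proposes $0$ until the epoch ends. The proposal $v_t^i$ of expert $i$ has norm at most one, lies in $\operatorname{cone}(g_1,\dots,g_{t-1})$, and is known before $g_t$ is drawn.

**Algorithm 1 (Normalized Momentum with Replay).** At step $t\in I_M$:

1. Let $Q_t^i=\sum_{s=M}^{t-1}\langle g_s,v_s^i-v_s\rangle$. Let $v_t$ be the average of the $v_t^i$ with weights proportional to $(Q_t^i)_+$. If all weights vanish, let $v_t=0$.
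2. Set $\kappa_t=\eta_t-\frac12\eta_M\|v_t\|\in(0,\eta_M]$ and draw $g_t$.
3. If $g_1=\dots=g_{t-1}=0$, let $u_t=g_t/\|g_t\|$, with $0/0=0$.
4. Otherwise, with probability $1-\kappa_t/\eta_t$, let $u_t=v_t/\|v_t\|$. With the remaining probability, sample $s<t$ in proportion to $\kappa_s\|g_s\|$ and let $u_t=g_s/\|g_s\|$.
5. Set $x_{t+1}=x_t-\eta_tu_t$.

This method belongs to $\mathcal A_\alpha$, and its only input is the schedule. It stores all past gradients, and is meant to show what the class can achieve.

**Theorem 1.** *On every instance and for all $T\ge2$, Algorithm 1 satisfies*
$$\mathcal E_T\le C\,T^{-r(\alpha,p)}\log^3T.$$
*If $\alpha>1/p$, the logarithmic factor can be omitted.*

For $\alpha=3/4$ and $p=2$ this gives $O(T^{-1/4})$, without the logarithm in Theorem 2 of Hübler et al. (2024).

### 3.2 Deterministic Setting

The same rule speeds up when there is no noise.

**Theorem 2.** *If $\sigma=0$, Algorithm 1 satisfies $\mathcal E_T\le C\,T^{-\min\{\alpha,1-\alpha\}}\log^3T$ for all $T\ge2$.*

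Thus, at $\alpha=1/2$, one method has the optimal exponent both without noise and under bounded variance. Both theorems are proved in Appendix C.1.

## 4 Lower Bounds

### 4.1 Lower Bounds for All Momentum Rules

The next bounds hold even for rules that know $T$ and all problem parameters. The dimension of the hard instances may grow with $T$.

**Theorem 3.** *Let $\sigma>0$ and let $T$ be large. For each of the following statements there is an $L_0$-smooth instance on which every method in $\mathcal A_\alpha$ satisfies that statement with probability at least $1/2$.*

*(a) $\displaystyle\min_{T/2<t\le T}\|h_t\|\ge c\,T^{-r(\alpha,p)}$.*

*(b) $\displaystyle\min_{t\le T}\|h_t\|\ge c\,T^{-\bar r(\alpha,p)}$, where $\bar r(\alpha,p)=\min\Big\{1-\alpha,\ \dfrac1{q+2},\ \dfrac1{q(2-\alpha)+1}\Big\}$.*

Part (a) gives $\mathcal E_T\ge\frac c4T^{-r(\alpha,p)}$, so the exponent in Theorem 1 is exact.

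**Proof Sketch.** While all observed gradients lie on one ray, every method follows the same path. We make this path climb a hill. Curvature between iterates raises $F$ by about $\sum_t\eta_t^2$. In addition, the oracle can conceal a slope of order $T^{-1/q}$ over a distance of order $T^{1-\alpha}$. The method thus reaches a height $D\gtrsim1+T^{1-2\alpha}+T^{1/p-\alpha}$. At the top we place a stochastic chain of depth $D$, which forces gradients of order $(D/T)^{1/(q+2)}$. We *multiply* the hill and the chain, so $F$ stays nonnegative and the initial gap stays at most $\Delta$. The full proof is in Appendix C.2.

**Corollary 4.** *Let $\sigma>0$. Some method in $\mathcal A_\alpha$ achieves $\widetilde O(T^{-(p-1)/(3p-2)})$ uniformly over all instances if and only if*
$$\frac1p\le\alpha\le\frac{2p-1}{3p-2}.$$
*This holds both for the average gradient norm and for the best iterate.*

*Proof.* We have $\frac{2p-1}{3p-2}=\frac{q+1}{q+2}$. Inside the interval, $r=\frac1{q+2}$ and Theorem 1 applies. To its right, $1-\alpha<\frac1{q+2}$. To its left, $q(2-\alpha)+1>q+2$. In both cases Theorem 3(b) excludes the rate for the best iterate, and hence for the average. ∎

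### 4.2 Lower Bound for Standard Momentum

Call a method in $\mathcal A_\alpha$ *inertial* if $g_t=g_{t+1}=0$ implies $u_{t+1}=u_t$. This includes every member of the class that normalizes a recursion $m_t=\beta_tm_{t-1}+\beta'_tg_t$ with $\beta_t>0$, however the coefficients are adapted.

**Proposition 5.** *Let $\sigma>0$ and let $T$ be large. There is a one-dimensional $L_0$-smooth instance on which every inertial method satisfies $\mathcal E_T\ge c\,T^{-\min\{1-\alpha,\ \alpha/(q+1)\}}$.*

This exponent reaches $\frac1{q+2}$ only at the right endpoint of the interval in Corollary 4. For example, at $p=2$ and $\alpha=1/2$, inertial methods cannot beat $T^{-1/6}$, while Algorithm 1 achieves $\widetilde O(T^{-1/4})$.

## 5 Conclusion

For the average gradient norm, formula (1) is the exact exponent of General Normalized Momentum Methods. A better direction rule widens the single optimal schedule exponent of NSGD-M to an interval, and no rule widens it further.

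Two questions remain. For $\alpha<1/p$, we place the best-iterate exponent between $r$ and $\bar r$ but do not determine it. We also do not know whether a deterministic or bounded-memory rule can attain (1).

## A Basic Properties

**Descent.** Integrating Assumption 3 gives, for $L_1\|x-y\|\le1$,
$$F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\tfrac12(L_0+L_1\|\nabla F(x)\|)\|y-x\|^2.\tag{2}$$
Let $a=\|\nabla F(0)\|$. A step of length $a/(L_0+L_1a)$ against the gradient shows that $a^2\le2\Delta(L_0+L_1a)$, so $a\le C$. Applying Assumption 3 repeatedly along segments then bounds $\|\nabla F\|$ and $F-F^*$ on any ball around $0$, in terms of its radius and the parameters. In particular, all expectations below are finite.

**Clipping.** For all $x,h$,
$$\|\operatorname{clip}_\tau x-\operatorname{clip}_\tau h\|\le\frac{2\tau}{\max\{\tau,\|h\|\}}\|x-h\|.\tag{3}$$
Indeed, with $m_x=\max\{\tau,\|x\|\}$ we have $\frac x{m_x}-\frac h{m_h}=\frac{x-h}{m_h}+\frac x{m_x}\cdot\frac{m_h-m_x}{m_h}$, and $|m_h-m_x|\le\|x-h\|$.

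**Martingales.** We use the vector von Bahr–Esseen inequality (Hübler et al., 2025, Lemma 10). A martingale difference sequence in $\mathbb R^d$ with finite $p$-th moments satisfies
$$\mathbb E\Big\|\sum_j\zeta_j\Big\|^p\le2\sum_j\mathbb E\|\zeta_j\|^p.\tag{4}$$

**Masking.** If $B\sim\mathrm{Bernoulli}(\pi)$, then $\mathbb E|B/\pi-1|^p\le2\pi^{1-p}$. Hence replacing a summand $y$ of the gradient by $By/\pi$ respects Assumption 2 whenever
$$\|y\|\le\tfrac\sigma2\pi^{1/q}.\tag{5}$$

## B Technical Lemmas

Fix an epoch $I_M$ of Algorithm 1, and write $K=K_M$ and
$$V=\Big(\sum_{t\in I_M}\|g_t\|^2\Big)^{1/2},\qquad U=\Big(\sum_{t\in I_M}\|h_t\|^2\Big)^{1/2}.$$
Since the $\ell_2$ norm is at most the $\ell_p$ norm, Jensen's inequality gives
$$\mathbb EV\le\mathbb EU+\sigma M^{1/p}.\tag{6}$$

The first lemma shows that replay loses very little. Put
$$G_t=\sum_{s\le t}\kappa_sg_s,\quad Z_t=\sum_{s\le t}\kappa_s\|g_s\|,\quad w_t=\frac{G_{t-1}}{Z_{t-1}},\quad P_t=\frac{\|G_t\|^2}{2Z_t},$$
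with $0/0=0$. Then $w_t$ is the mean replayed direction, and $\|w_t\|\le1$.

**Lemma 6 (Replay).** $\sum_{t\in I_M}\kappa_t\langle g_t,w_t\rangle\ge P_{2M-1}-P_{M-1}-3\eta_MV$.

*Proof.* Let $y_t=\kappa_tg_t$. Steps with $y_t=0$ contribute nothing. For the others, $G_{t-1}=(Z_t-\|y_t\|)w_t$, so
$$P_t-P_{t-1}\le\frac{2\langle y_t,G_{t-1}\rangle+\|y_t\|^2}{2Z_t}\le\langle y_t,w_t\rangle+\frac{3\|y_t\|^2}{2Z_t}.$$
Since $Z_t\ge(\sum_{s=M}^t\|y_s\|^2)^{1/2}$, we have $\sum_{t\in I_M}\|y_t\|^2/Z_t\le2(\sum_{t\in I_M}\|y_t\|^2)^{1/2}\le2\eta_MV$. Summing proves the claim. ∎

The next bound is standard for regret matching.

**Lemma 7 (Aggregation).** *Every expert $i$ satisfies $\sum_{t\in I_M}\langle g_t,v_t^i-v_t\rangle\le2\sqrt K\,V$.*

*Proof.* Let $d_t^i=\langle g_t,v_t^i-v_t\rangle$. By construction, $\sum_i(Q_t^i)_+d_t^i=0$ and $|d_t^i|\le2\|g_t\|$. Since $(Q+d)_+^2\le(Q_++d)^2$, the quantity $\sum_i(Q_t^i)_+^2$ grows by at most $4K\|g_t\|^2$ at step $t$. ∎

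Finally, we show that a suitable expert correlates with the true gradient, whichever directions the method actually takes. For an expert $(b,J,\lambda)$ define
$$\phi(a)=\min\{a^2/\lambda,\,a\},\qquad W=\sum_{t\in I_M}\phi(\|h_t\|),\qquad \sigma_b=2\sigma b^{-1/q},\qquad\tau=\lambda J.$$

**Lemma 8 (One Expert).** *Let $0<\varepsilon\le\lambda$, and suppose that expert $i=(b,J,\lambda)$, with $R=2bJ$, satisfies*
$$\sigma_b\le\lambda,\qquad J\ge32\lambda/\varepsilon,\qquad\sigma_b^p\tau^{1-p}\le\varepsilon,\tag{7}$$
$$L_0\eta_MR\le\varepsilon/2,\qquad L_1\eta_MR\le1/16,\qquad2R\le M.\tag{8}$$
*Then $\mathbb E\sum_{t\in I_M}\langle h_t,v_t^i\rangle\ge\frac1{480}\mathbb EW-10M\varepsilon^2/\lambda$.*

*Proof.* By (8) and Assumption 3, all $s,t\in I_M$ with $|t-s|\le R$ satisfy
$$\|h_t-h_s\|\le\frac{|t-s|}R\Big(\frac\varepsilon2+\frac{\|h_s\|}{16}\Big).\tag{9}$$

Condition on the history at the start of a round. Let $h$ be the gradient at that time, $a=\|h\|$, and $\mu=\varepsilon/2+a/16$. By (9) and (4),
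$$\bar g=h+e+\bar\zeta,\qquad\|e\|\le\mu,\qquad\mathbb E\bar\zeta=0,\qquad\mathbb E\|\bar\zeta\|^p\le\sigma_b^p.$$
The length $\ell$ of the round satisfies $b\le\ell\le\min\{R,\ 2b+b\|X\|/\lambda\}$. By (9), the sum $\Gamma$ of $\langle h_t,v_t^i\rangle$ over the round satisfies
$$\Gamma\ge\frac b\lambda\Big(\langle h,X\rangle-\mu\frac\ell R\|X\|\Big).$$

*Case $a\ge8\lambda$.* Here $\mu\le a/8$ and $\mathbb E\|\bar g-h\|\le a/4$. Put $\bar a=\min\{a,\tau\}\ge8\lambda$. By (3), $\mathbb E\|X-\operatorname{clip}_\tau h\|\le\bar a/2$. Thus $\mathbb E\langle h,X\rangle\ge a\bar a/2$ and $\mathbb E\|X\|\le3\bar a/2$. It follows that $\mathbb E\Gamma\ge ba\bar a/(4\lambda)$ and $\mathbb E\ell\le2b\bar a/\lambda$. Hence $\mathbb E\Gamma\ge\phi(a)\,\mathbb E\ell/8$.

*Case $a<8\lambda$.* Here $\|h+e\|\le9\lambda\le\tau/2$, so
$$\mathbb E\|X-\bar g\|\le\mathbb E\big[\|\bar\zeta\|\mathbf 1\{\|\bar\zeta\|>\tau/2\}\big]\le\sigma_b^p(\tau/2)^{1-p}\le2\varepsilon.$$
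Therefore $\|\mathbb EX-h\|\le3\varepsilon+a/16$. Also $\|X\|\le9\lambda+\min\{\|\bar\zeta\|,\tau\}$, which gives
$$\mathbb E\|X\|\le10\lambda,\qquad\mathbb E\|X\|^2\le162\lambda^2+2\sigma_b^p\tau^{2-p}\le162\lambda^2+2\varepsilon\tau.$$
Consequently $\mathbb E\ell\le12b$ and $\mathbb E[\ell\|X\|]/R\le91\lambda/J+\varepsilon\le4\varepsilon$. We obtain
$$\mathbb E\Gamma\ge\frac b\lambda\Big(\frac{15}{16}a^2-\frac{13}4a\varepsilon-2\varepsilon^2\Big)\ge\frac b\lambda\Big(\frac{a^2}2-9\varepsilon^2\Big).$$

In both cases,
$$\mathbb E\Gamma\ge\mathbb E\big[\ell\big(\phi(a)/24-9\varepsilon^2/\lambda\big)\big].\tag{10}$$

It remains to compare $\sum_{\rm rounds}\ell\phi(a)$ with $W$. For $|t-s|\le R$, (9) gives $\|h_t\|\le2\max\{\|h_s\|,\varepsilon\}$, and so
$$\phi(\|h_t\|)\le4\phi(\|h_s\|)+4\varepsilon^2/\lambda.$$
For a step $t$ inside a round, take $s$ to be the start of that round. The other steps form a final segment shorter than $R$. For these, take $s=t-R$, which lies inside a round. This yields
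$$W\le20\sum_{\rm rounds}\ell\phi(a)+24M\varepsilon^2/\lambda.$$
Rounds start at stopping times and have total length at most $M$. Summing (10) over them finishes the proof. ∎

## C Missing Proofs

### C.1 Proofs for the Upper Bounds

We use the nonnegative potential $\mathcal L_t=F(x_t)-F^*+P_{t-1}$. For a constant $A$ fixed in the next proof, define
$$\delta_M=A\eta_M+\sqrt{K_M}\,\big(M^{-1/2}+\sigma M^{-1/q}\big).$$

**Lemma 9 (One Epoch).** *There is a constant $\delta_0>0$ such that, for all large $M$ and all $\delta\in[\delta_M,\delta_0]$,*
$$\mathbb E\mathcal L_{2M}+c\,\eta_M\frac\delta\varepsilon\sum_{t\in I_M}\mathbb E\|h_t\|\le\mathbb E\mathcal L_M+C\eta_MM\delta,$$
*where $\varepsilon=\delta+(A\sigma^q\eta_M\delta)^{1/(q+2)}$.*

*Proof.* By decreasing $\delta_0$ we can make $\varepsilon$ smaller than any given constant. In particular, we assume $\varepsilon\le1$.

*Step 1: choosing an expert.* Let $\rho=\delta/\varepsilon\le1$, and let $\lambda$ be the power of two in $[\varepsilon/\rho,2\varepsilon/\rho)$. Choose first $b$ and then $J$ as the smallest elements of $\{1,2,4,\dots\}$ satisfying (7). Then $b\le1+2(2\rho\sigma/\varepsilon)^q$. The last condition in (7) is equivalent to $bJ\ge(2\sigma/\varepsilon)^q\varepsilon/\lambda$. Since $q\ge2$, there is a constant $C_p$ depending only on $p$ such that
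$$R\le C_p\big(1/\rho+\rho(\sigma/\varepsilon)^q\big).$$
Hence
$$\eta_MR\le C_p\,\varepsilon\Big(\frac{\eta_M}\delta+\frac{\sigma^q\eta_M\delta}{\varepsilon^{q+2}}\Big)\le\frac{2C_p\,\varepsilon}A.$$
Setting $A=4C_pL_0$ gives the first condition in (8). The other two follow because $\varepsilon$ is small and $\eta_MM\to\infty$. This expert belongs to the grid, since $b,J\le R\le M$ and $M^{-1/2}\le\lambda\le2/\delta\le2\sqrt M$. Note also that $\varepsilon^2/\lambda\le\delta$.

*Step 2: descent.* If $Z_{t-1}>0$, the conditional mean of $\eta_tu_t$ given the past is $\frac12\eta_Mv_t+\kappa_tw_t$. If $Z_{t-1}=0$, then $v_t=w_t=0$, and $u_t\neq0$ for at most one such $t$. Therefore
$$\mathbb E\sum_{t\in I_M}\eta_t\langle h_t,u_t\rangle\ge\mathbb E\sum_{t\in I_M}\langle h_t,\tfrac12\eta_Mv_t+\kappa_tw_t\rangle-\eta_M\mathbb EU.$$
The quantities $v_t,v_t^i,w_t,\kappa_t$ are bounded and known before $g_t$ is drawn. We may therefore exchange $h_t$ and $g_t$ in their expected inner products. Combining (2), (6) and Lemmas 6–8, and using $\delta\ge\delta_M$, gives
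$$\frac{\mathbb E\mathcal L_{2M}-\mathbb E\mathcal L_M}{\eta_M}\le-\frac{\mathbb EW}{960}+CM\delta+5\sqrt K\,\mathbb EU+L_1\eta_M\sum_{t\in I_M}\mathbb E\|h_t\|.\tag{11}$$

*Step 3: absorbing the last two terms.* Every $a\ge0$ satisfies $a\le\varepsilon+(\lambda/\varepsilon)\phi(a)$, so
$$\sum_{t\in I_M}\|h_t\|\le M\varepsilon+(\lambda/\varepsilon)W.\tag{12}$$
We have $\eta_M\lambda/\varepsilon\le\eta_MR\le\varepsilon/(2L_0)$. For small $\varepsilon$, the last term of (11) is thus at most $CM\delta+\mathbb EW/4000$.

Next let $H=\max_{t\in I_M}\|h_t\|$ and $m=\lfloor1/(2(L_0+L_1)\eta_M)\rfloor$. For large $M$ we have $1\le m\le M$. Suppose $H\ge1+\lambda$. By Assumption 3, at least $m$ indices of the epoch satisfy $\|h_t\|\ge H/2$, and hence $W\ge mH/4$. Since $a^2=\max\{a,\lambda\}\phi(a)$, in all cases
$$U^2\le(1+\lambda+4W/m)\,W.$$
As $K/m\to0$, Young's inequality gives $5\sqrt K\,U\le W/4000+CK(1+\lambda)$ for large $M$. Moreover $K(1+\lambda)\le3M\delta$, because $K\le M\delta^2$ and $1+\lambda\le3/\delta$.

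The right side of (11) is therefore at most $-\mathbb EW/2000+CM\delta$. Finally, (12) gives $W\ge\frac\rho2\sum_{t\in I_M}\|h_t\|-M\delta$. ∎

**Proof of Theorems 1 and 2.** Summing over powers of two $M'$, define
$$D_M=1+\sum_{M'\le M}\eta_{M'}M'\delta_{M'}.$$
Let $\nu=\max\{0,\,1-2\alpha,\,1/p-\alpha\}$, omitting the last entry if $\sigma=0$. Then $D_M\le CM^\nu\log^3(2M)$. If $\alpha>1/p$, the series converges and $D_M\le C$. In all cases $D_M/(\eta_MM)\to0$.

Fix a large constant power of two $M_0$. By Appendix A and $P_t\le Z_t/2$, both $\mathbb E\mathcal L_{M_0}$ and $\sum_{t<M_0}\mathbb E\|h_t\|$ are at most $C$.

The algorithm does not depend on $\delta$, so we may apply Lemma 9 twice. With $\delta=\delta_M$, summing over epochs gives $\mathbb E\mathcal L_M\le CD_M$ for $M\ge M_0$. With $\delta=D_M/(\eta_MM)\in[\delta_M,\delta_0]$, the lemma then gives
$$\frac1M\sum_{t\in I_M}\mathbb E\|h_t\|\le C\varepsilon\le C\Big(\frac{D_M}{\eta_MM}+\Big(\frac{\sigma^qD_M}M\Big)^{1/(q+2)}\Big).$$
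For $\sigma>0$, the two terms decay with exponents $\min\{1-\alpha,\alpha,1/q\}$ and $(1-\nu)/(q+2)$. Their minimum is $r(\alpha,p)$, since $\alpha\ge\frac{2\alpha}{q+2}$ and $\frac1q\ge\frac1{q+2}$. For $\sigma=0$, only the first term remains, with exponent $\min\{\alpha,1-\alpha\}$. Summing over the epochs with $M\le T$ proves both theorems. ∎

### C.2 Proofs for the Lower Bounds

Let $L=L_0/15$ and $s_t=\sum_{j<t}\eta_j$. We write $x^{(i)}$ for the coordinates of $x$, and $e_i$ for the standard basis vectors.

**The chain.** Let $\theta(u)=3u^2-2u^3$ on $[0,1]$, extended by $0$ to the left and $1$ to the right. Then $0\le\theta'\le3/2$, and $\theta'$ is $6$-Lipschitz. Set $\Phi(u)=\theta(\frac{u+1}4)$, $\Psi(u)=\theta(u-1)$, and
$$\chi(z)=\Phi(z_1)+\sum_{i=2}^N\Psi(z_{i-1})\Phi(z_i)\in[0,N].$$
With the conventions $\Psi(z_0)=1$ and $\Phi(z_{N+1})=0$,
$$\partial_i\chi=\Psi(z_{i-1})\Phi'(z_i)+\Psi'(z_i)\Phi(z_{i+1}).$$
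This formula gives three properties.

- **(P1)** We have $0\le\partial_i\chi\le2$, and $\nabla\chi$ is $8$-Lipschitz. Indeed, almost everywhere the Hessian is tridiagonal with absolute row sums at most $6+\frac38+\frac98$.
- **(P2)** If $i\ge2$ and $z_{i-1},z_i\le1$, then $\partial_i\chi=0$.
- **(P3)** If $z\ge0$ and $z_N=0$, then $\|\nabla\chi\|\ge1/4$. Indeed, the first $j$ with $z_j<2$ has $\partial_j\chi\ge\Phi'(z_j)\ge9/32$.

**Scaling.** For a height $D$, define
$$N=\Big\lceil(8T)^{\frac2{q+2}}(16LD/\sigma^2)^{\frac q{q+2}}\Big\rceil,\qquad\gamma=\sqrt{LD/N},\qquad\omega=\gamma/L,\qquad\pi=\frac N{8T}.$$
Then $D=N\omega\gamma$ and $2\gamma\le\frac\sigma2\pi^{1/q}$. All heights used below satisfy $\Delta\le D=o(T)$. For large $T$ we therefore have $N\ge4$, $\pi\le1$, and
$$\gamma\asymp(D/T)^{1/(q+2)}\to0.\tag{13}$$
Given a profile $\psi$ and a shift $s_*$, the hard function on $\mathbb R^N$ is
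$$F(x)=\psi(x^{(1)})\Big(1-\frac{\chi(z)}N\Big),\qquad z=\frac{x-s_*e_1}\omega.\tag{14}$$
Let $\mathcal R=\{-se_1:s>0\}$, and for $n\ge1$ let $a_n=\frac\sigma2(4n)^{-1/q}$.

**Lemma 10.** *Let $0\le n<T$, $N\ge4$, $\pi\le1$ and $s_*\le s_{n+1}$. Suppose that:*

*(i) $\psi:\mathbb R\to[0,D]$ has an $L$-Lipschitz derivative, $\psi(0)\le\Delta$, and $\psi=D$ on $[s_{n+1},\infty)$;*

*(ii) for each $1\le t\le n$, the vector $\nabla F(s_te_1)$ is at distance less than $a_n$ from $\mathcal R$.*

*Then (14), with a suitable oracle, is an $L_0$-smooth instance. On it, with probability at least $1/2$, any method in $\mathcal A_\alpha$ has $x_t=s_te_1$ for $t\le n+1$ and $\|h_t\|\ge\gamma/4$ for $n<t\le T$.*

*Proof.* Assumption 1 holds because $F\ge0$ and $F(0)\le\psi(0)$.

Let $Y=1-\chi(z)/N\in[0,1]$, viewed as a function of $x$. By (P1), $\|\nabla Y\|\le2\sqrt{L/D}$, and $\nabla Y$ is $(8L/D)$-Lipschitz. Also $|\psi'|\le\sqrt{2LD}$, since $\psi$ is $L$-smooth with values in $[0,D]$. By the product rule, $\nabla F$ has Lipschitz constant at most $L+4\sqrt2L+8L\le L_0$.

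For the oracle, draw independent $B'\sim\mathrm{Bernoulli}(\frac1{4n})$ and $B\sim\mathrm{Bernoulli}(\pi)$. The variable $B'$ is not needed if $n=0$. There are three cases.

- At $s_te_1$ with $t\le n$, fix $y_t\in\mathcal R$ within $a_n$ of the gradient. Return $y_t+4nB'(\nabla F(s_te_1)-y_t)$.
- On $\Omega=\{x\ge0:x^{(1)}\ge s_{n+1}\}$ we have $z\ge0$ and $\nabla F=-\gamma\nabla\chi(z)$. Let $j(x)$ be the largest index of a nonzero coordinate, with $j(0)=1$. Return the gradient with coordinate $j(x)+1$, if it exists, multiplied by $B/\pi$.
- Elsewhere, return the exact gradient.

By (5), this oracle satisfies Assumption 2.

With probability at least $3/4$, we have $B'=0$ in each of the first $n$ steps. By induction, all these answers lie on $\mathcal R$. This forces $u_t=-e_1$ for $t\le n$, and so $x_t=s_te_1$ for $t\le n+1$.

From then on, all answers have nonpositive coordinates by (P1), so the iterates stay in $\Omega$. By (P2), the answer at $x\in\Omega$ is supported on the first $j(x)+B$ coordinates. By the cone condition, $j(x_t)$ is therefore at most one plus the number of earlier steps with $B=1$.

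The expected number of such steps up to time $T$ is $N/8$. By Markov's inequality, it reaches $N-1$ with probability at most $1/4$. Otherwise $x_t^{(N)}=0$ for all $t\le T$, and (P3) gives the claim. ∎

**Proof of Theorem 3.** We use four instances.

*Instance 1: a long slope.* This is the distance argument of Hübler et al. (2024). In one dimension, let $\varepsilon=\Delta/(s_T+1)$. Let $F'=-\varepsilon$ on $(-\infty,s_T]$ and $F'=0$ on $[s_T+1,\infty)$, with linear interpolation between them. Use the exact oracle. For large $T$ this is an $L_0$-smooth instance. All iterates up to time $T$ satisfy $|x_t|\le s_T$, so $|h_t|=\varepsilon\asymp T^{-(1-\alpha)}$.

*Instance 2: a long climb.* Let $n=\lfloor T/2\rfloor$, $m=\lfloor T/4\rfloor$, $S=s_{m+1}$ and $s_*=s_{n+1}$. Define
$$\psi(s)=\Delta+\frac L{12}\sum_{t=1}^m\eta_t^2\,\theta\Big(\frac{s-s_t}{\eta_t}\Big)+\frac{a_nS}2\,\theta\Big(\frac sS\Big).$$
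Its height $D=\psi(S)$ is $o(T)$ and satisfies
$$D\ge c\,\big(1+T^{1-2\alpha}+T^{1/p-\alpha}\big).$$
The terms of the sum vary on disjoint intervals. Hence $\psi'$ has Lipschitz constant at most $L/2+3a_n/S\le L$ for large $T$, and (i) holds.

To check (ii), let $t\le n$. If $s_t\le s_*-\omega$, then $\chi$ and $\nabla\chi$ vanish at $s_te_1$, so $\nabla F(s_te_1)=\psi'(s_t)e_1$. Each term of the sum has zero derivative at $s_t$, which leaves $0\le\psi'(s_t)\le\frac34a_n$. If instead $s_t>s_*-\omega$, then $s_t>S$ for large $T$, and $z_1\in(-1,0)$. In this case $\nabla F(s_te_1)=-\gamma\Phi'(z_1)e_1\in\mathcal R$.

Lemma 10 and (13) now give, with probability at least $1/2$,
$$\min_{T/2<t\le T}\|h_t\|\ge c\,T^{-\min\{1,\,2\alpha,\,\alpha+1/q\}/(q+2)}.$$
Taking the harder of Instances 1 and 2 proves (a).

*Instance 3: no climb.* Take $n=0$, $s_*=0$ and $\psi\equiv D=\Delta$. Lemma 10 recovers the known bound $\min_{t\le T}\|h_t\|\ge cT^{-1/(q+2)}$. Together with Instance 1, this proves (b) for $\alpha\ge1/p$.

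*Instance 4: a steep climb.* Let $\alpha<1/p$. For a small constant $c_0$, put
$$n=\big\lfloor c_0T^{q/(q(2-\alpha)+1)}\big\rfloor,\qquad S=s_{n+1}.$$
Let $\psi(-1)=0$. Let $\psi'$ equal $a_n/2$ on $[0,S-1]$, vanish outside $[-1,S]$, and interpolate linearly on the two remaining intervals. Then $\psi(0)=a_n/4$ and $D=a_nS/2\asymp n^{1/p-\alpha}\to\infty$. Thus (i) holds for large $T$. By (13),
$$(\gamma/a_n)^{q+2}\asymp n^{2-\alpha+1/q}/T\asymp c_0^{\,2-\alpha+1/q},$$
with implied constants independent of $c_0$. Fix $c_0$ so that $\gamma<a_n/2$ for large $T$. Then $\gamma\asymp a_n\asymp T^{-1/(q(2-\alpha)+1)}$.

Take $s_*=-3\omega$. At $se_1$ with $s\ge0$ we have $\chi\le2$ and $\nabla\chi=\frac9{32}e_2$, so
$$\nabla F(se_1)=\psi'(s)\Big(1-\frac\chi N\Big)e_1-\frac9{32}\,\frac{\psi(s)}D\,\gamma\,e_2.$$
This vector has norm less than $a_n$, which gives (ii). Its first coordinate is at least $a_n/4$ when $s\le S-1$. For larger $s$ we have $\psi(s)\ge D/2$, so its second coordinate has magnitude at least $\gamma/8$.

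On the event of Lemma 10, every iterate up to time $T$ therefore has gradient norm at least $\min\{a_n/4,\gamma/8\}$. For $\alpha<1/p$ we have $\bar r=1/(q(2-\alpha)+1)$, so this completes (b). ∎

**Proof of Proposition 5.** Instance 1 gives the exponent $1-\alpha$. For the other exponent, let
$$n=\big\lceil C_0T^{\alpha q/(q+1)}\big\rceil,\qquad\varepsilon=\tfrac\sigma2(2n)^{-1/q}\asymp T^{-\alpha/(q+1)}.$$
Choose the constant $C_0$ so that $n\eta_T\ge8\varepsilon/L_0$. For large $T$ we have $4\le n\le T$.

Let $F'(x)=\operatorname{clip}_\varepsilon(L_0x-\varepsilon)$. The initial gap is $\varepsilon^2/(2L_0)\le\Delta$, and $|F'|=\varepsilon$ outside the interval $(0,2\varepsilon/L_0)$. The oracle returns $2nBF'(x)$ with $B\sim\mathrm{Bernoulli}(\frac1{2n})$, which is admissible by (5).

In any block of $n$ consecutive steps up to time $T$, all answers vanish with probability at least $1/2$. An inertial method then uses one direction throughout the block. If that direction is $0$, the method is still at the origin, where $|F'|=\varepsilon$. Otherwise its iterates are monotone and at least $\eta_T$ apart. At most $1+2\varepsilon/(L_0\eta_T)\le n/2$ of them then lie in the interval.

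Each block thus contributes at least $n\varepsilon/4$ to $\sum_t\mathbb E|h_t|$. There are at least $T/(2n)$ disjoint blocks, so $\mathcal E_T\ge\varepsilon/8$. ∎
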